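# Optimal Progress Rate in Noisy Genetic Programming with Repeatable Improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy fitness evaluations are needed to improve a program when the total risk of releasing a non-improving version is $\delta$. Suppose that a mutation gains at least $q$ with probability at least $f$, at the initial program and at every better program whose advantage is below $h$. Under bounded or sub-Gaussian noise, an algorithm with $\lambda=1$ that knows $q$ within a factor 2 releases its first improvement in expected time
$$O\left(\frac{1+(f\log(1/\delta))^{1/3}}{fq^2}+\frac{\log(1/\delta)}{(h+q)^2}\right).$$
For large enough $h$, a cube root thus replaces the term $\log(1/\delta)/q^2$ that races among single mutations must pay in the worst case. For $f\le1/4$, $q\le1/8$ and $h+q\le1/2$, we prove a matching lower bound for all black-box, mutation-only algorithms, whatever their population size. We also treat larger fitness targets, deadlines (under additional conditions), and unknown parameters (at an additive cost).

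## 1 Introduction

**Noisy genetic programming** (GP) improves a program by random mutations whose effect is measured with noise. Hoock and Teytaud [7] analyze a $(1+\lambda)$ algorithm in which a Bernstein race validates every change of parent, with total risk $\delta$. In their model a mutation gains $q$ with probability $f$, and otherwise gains at most $0$. With a well tuned race, their Theorem 2 gives the time to the first validated improvement as
$$\Theta\left(\frac{\lambda\log(\lambda\log(1/q)/\delta)}{(1-(1-f)^\lambda)\,q^2}\right).\tag{1}$$
This is smallest for $\lambda=1$, where it is $\log(\log(1/q)/\delta)/(fq^2)$. Without prior knowledge, they prove that the time is finite.

**Bandit theory** has since improved on (1). Write $L=\log(1/\delta)$. Selecting one good mutation is essentially the biased coin problem. With known parameters, Chandrasekaran and Karp [2] solve it in expected time
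$$O\left(\frac1{fq^2}+\frac{L}{q^2}\right).\tag{2}$$
Malloy, Tang and Nowak [12] give lower bounds, and Jamieson, Haas and Recht [8] handle unknown parameters up to logarithmic factors. Fixed budgets are studied in [4, 6]. For algorithms that only mutate the initial program, (2) cannot be improved.

**Progress rate**, however, describes a run in which improved programs are mutated again. We assume that mutations keep the above chance of success until the fitness has grown by $h$. The case $h=0$ contains the model of [7]; taking $h>0$ is an additional assumption. We show that a validated gain larger than $g$, for $0\le g\le\max(h/2,q/32)$, can be obtained in expected time of order
$$\Phi(g)=\frac{1+g/q+(fL)^{1/3}}{fq^2}+\frac{L}{(h+q)^2}.\tag{3}$$
For $h=0$ this is (2). For $h\ge q(fL)^{1/3}$ the last term can be dropped, and only the cube root of $L$ remains. The algorithm climbs with cheap, fallible tests and validates the accumulated gain. Released versions keep the full guarantee of [7]; intermediate parents are not validated.

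**The population size** cannot improve on (3) in the worst case, at least for $f\le1/4$, $q\le1/8$ and $h+q\le1/2$. Our lower bound allows an algorithm to keep every program, to mutate any of them, and to chain mutations without evaluating them. One evaluation then carries information about many mutations, so bandit lower bounds do not apply directly. We handle this with a crossing argument on the genealogical tree (Lemma 4).

**Related work.** Hill climbing with a statistical test at each step appears in [5], and acceptance tests for self-modifying agents in [14, 15]. Resampling simulates a noise-free run with a logarithmic overhead under Gaussian noise [1]. Search on trees with random increments is analyzed without noise in [13]. Population sizes in a homogeneous progress model are studied in [10], which includes simulations with noise. Our race borrows geometric tolerances from median elimination [3] and moving thresholds from [6]. Summable risks are used as in [7], trying all scales as in Hyperband [11], and changes of measure as in [9].

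## 2 Framework and notations

A *landscape* consists of a set of programs, an initial program $P$, a random mutation operator and a fitness $F$, normalized by $F(P)=0$. An evaluation of $x$ returns a fresh sample $Y$ with
$$\mathbb E e^{s(Y-F(x))}\le e^{s^2/2}\quad\text{for all real }s.$$
This includes unbiased evaluations with values in $[-1,1]$. A program is *$(f,q)$-improvable* if a mutation increases its fitness by at least $q$ with probability at least $f$. The other mutations are arbitrary.

An algorithm may mutate, evaluate or *release* any program it holds, with finitely many operations between evaluations. It is black-box: it observes only the results of evaluations. Time is the number of evaluations. The *current release* is the last released program, or $P$ if there is none.

An algorithm is *$\delta$-safe* if on every landscape, with probability at least $1-\delta$, each release is strictly fitter than the current release it replaces. Let $T_g$ be the first time at which a program of fitness larger than $g$ is released. The problem of [7] is the case $g=0$.

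Throughout, $f,q\in(0,1]$ and $\delta\le1/4$. The letters $c,C$ denote positive universal constants that may change from line to line.

A *comparison* of $y$ with $x$ evaluates each once and takes the difference. The average $A$ of $n$ comparisons has mean $\mu=F(y)-F(x)$ and satisfies, for $u\ge0$,
$$\mathbb E e^{s(A-\mu)}\le e^{s^2/n},\qquad \Pr(\pm(A-\mu)\ge u)\le e^{-nu^2/4}.\tag{4}$$
Every average below uses fresh comparisons.

> **Race**$(x,\epsilon)$. Let $n_0=\lceil128/\epsilon^2\rceil$. For $n=1,2,\dots$:
> 1. Draw a mutation $y$ of $x$. Let $\ell_n$ be the least integer with $8^{\ell_n}\ge8+\log n$.
> 2. For $i=1,\dots,\ell_n$, average $n_08^i$ comparisons of $y$ with $x$. Discard $y$ at once if this average is below $\theta_i=\epsilon(\frac12+3\cdot2^{-i-2})$.
> 3. If $y$ has passed all $\ell_n$ stages, return it.
>
> **Climb**$(x,\epsilon,B)$. Repeat $x\leftarrow$ Race$(x,\epsilon)$. After $B$ evaluations, interrupt and return the current $x$.

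**Algorithm 1:** A $(1+1)$ climber. It depends on neither $f$ nor $\delta$.

> **Release loop**, given $B_0\ge1$ and a procedure Search$(B)$ using at most $B$ evaluations. For $r=1,2,\dots$:
> 1. Let $B_r=\lceil2^rB_0\rceil$ and $y=$ Search$(B_r)$, run afresh from $P$.
> 2. Average $B_r$ comparisons of $y$ with the current release. Release $y$ if the average exceeds $w_r=2\sqrt{\log(20r^2/\delta)/B_r}$.

**Algorithm 2:** Deferred validation.

**Lemma 1: properties of the race.** *Let $\Delta$ be the fitness gain of the program returned by* Race$(x,\epsilon)$.

- *(a) For every $x$, $\mathbb E[e^{-32\Delta/\epsilon};\ \text{the race halts}]\le2e^{-8}$.*
- *(b) If $x$ is $(f,q)$-improvable and $q/2\le\epsilon\le q$, the expected duration is at most $C_1/(fq^2)$, for a universal constant $C_1$.*

**Proof:** (a) Suppose that the $n$-th candidate has gain $\mu<\epsilon/4$, and put $z=\frac12-\mu/\epsilon>\frac14$. All thresholds exceed $\epsilon/2$. By (4), the candidate passes its last stage with probability at most
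$$\exp(-32(8+\log n)z^2)\le n^{-2}e^{-64z}.$$
Multiplying by $e^{-32\mu/\epsilon}=e^{32z-16}$ gives at most $n^{-2}e^{-24}$. So gains below $\epsilon/4$ contribute at most $2e^{-24}$ to the expectation. The other gains contribute at most $e^{-8}$.

(b) Put $a_i=\epsilon(\frac12+2^{-i-1})$. Then $a_0=\epsilon$, and $\theta_i$ is the midpoint of $a_i$ and $a_{i-1}$. Fix the $n$-th candidate, with gain $\mu$, and let $p_i=e^{-2^{i+1}}$. By (4), stage $i$ is passed with probability at most $p_i$ if $\mu\le a_i$, and failed with probability at most $p_i$ if $\mu\ge a_{i-1}$. Note that $p_i\le1/16$ and $\sum_ip_i\le1/2$.

Let $i^*$ be the least $i\ge1$ with $\mu>a_i$, or $\infty$ if there is none. The stages $i\le i^*$ use on average at most $\sum_in_08^i16^{1-i}=16n_0$ comparisons. The later stages use at most $2n_08^{\ell_n}$ comparisons, and a candidate that reaches them is accepted with probability at least $1/2$. The candidate therefore uses on average at most
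$$16n_0+4n_08^{\ell_n}\Pr(\text{it is accepted})$$
comparisons.

A candidate with $\mu\ge q$ is accepted with probability at least $1/2$, so the index $N$ of the accepted candidate has $\mathbb EN\le2/f$. Summing over candidates, the expected number of comparisons is at most
$$16n_0\mathbb EN+32n_0\mathbb E(8+\log N)\le Cn_0/f.\qquad\square$$

**Lemma 2: properties of the release loop.** *Algorithm 2 is $\delta$-safe. Let $G>0$, and suppose that whenever $B_r\ge B^*$,*

- *(i)* Search$(B_r)$ *returns a program of fitness at least $3G/2$ with probability at least $3/4$;*
- *(ii) $w_r<G/4$.*

*Then $\mathbb ET_G\le C(B^*+B_0)$.*

**Proof:** By (4), iteration $r$ releases a non-improving program with probability at most $\delta/(20r^2)$. These risks sum to less than $\delta$.

Let $B_r\ge B^*$. Whatever the past, with probability at least $0.7$ we have $F(y)\ge3G/2$ and the average underestimates its mean by at most $w_r$. Then either $y$ is released, or the current release already has fitness at least $F(y)-2w_r>G$. Iteration $r$ costs at most $3B_r$, and $\sum_k2^k(0.3)^k<\infty$. $\square$

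## 3 Progress rate of GP with deferred validation

Fix $h\ge0$. Call a program $x$ *covered* if $x=P$ or $0<F(x)<h$.

**Assumption $\mathcal A(f,q,h)$.** *Every covered program is $(f,q)$-improvable.*

As stressed in [7], two good mutations of one parent may combine badly. The assumption allows this, since each mutation is drawn anew from the current parent.

Put $\bar h=\max(h,q/16)$. Throughout this section the target satisfies $0\le g\le\bar h/2$. Let $G$ be the point of $[\max(g,q/32),\bar h/2]$ closest to $G_0=q(fL)^{1/3}$. Then $T_g\le T_G$. Since $G\le g+q+G_0$, $G\ge\min(G_0,\bar h/2)$ and $h+q\le17\bar h$, we have
$$\frac{G}{fq^3}+\frac{L}{G^2}\le C\Phi(g).\tag{5}$$
The two terms are the cost of climbing to $G$ and the cost of validating this gain. Since $G\ge q/32$, condition (ii) of Lemma 2 holds as soon as
$$B_r\ge C\left(\frac{L}{G^2}+\frac{\log r}{q^2}\right).\tag{6}$$

We prove the upper bound (Section 3.1), the lower bound (Section 3.2), a version with deadlines (Section 3.3) and a parameter-free version (Section 3.4).

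### 3.1 Well tuned threshold: $q/2\le\epsilon\le q$

**Lemma 3: speed of the climber.** *There is a universal $\kappa>0$ with the following property. Assume $\mathcal A(f,q,h)$, $q/2\le\epsilon\le q$ and $B\ge50C_1/(fq^2)$. If $x=P$ or $F(x)>0$, then with probability at least $0.9$ the output $y$ of* Climb$(x,\epsilon,B)$ *satisfies*
$$F(y)\ge\min\big(F(x)+\kappa fq^3B,\ h\big).$$
*If $x=P$, this holds with $\bar h$ in place of $h$.*

**Proof:** Let $x_0=x,x_1,\dots$ be the successive parents when the climber is never interrupted. The sequence is finite if some race does not halt. By Lemma 1(a), applied $a$ times, and Markov's inequality,
$$\Pr\big(x_a\text{ exists and }F(x_a)<F(x)+a\epsilon/8\big)\le(2e^{-4})^a.$$
The sum over $a\ge1$ is below $0.04$. So with probability at least $0.96$,
$$F(x_a)\ge F(x)+a\epsilon/8\quad\text{for all parents }x_a.\tag{7}$$

Let $\sigma\le\infty$ be the first index of a parent that is not covered. The same argument, started at $x_\sigma$, shows that with probability at least $0.96$ no later parent is less fit than $x_\sigma$.

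Let $k=\lfloor Bfq^2/(50C_1)\rfloor\ge1$. By Lemma 1(b), the races started at the $x_a$ with $a<\min(k,\sigma)$ have total expected duration at most $B/50$. With probability at least $0.98$ they finish within the budget.

Suppose that these three events hold. Then $y=x_a$ with $a\ge\min(k,\sigma)$. If $a\ge k$, (7) gives $F(y)\ge F(x)+\kappa fq^3B$ with $\kappa=1/(1600C_1)$. If $a\ge\sigma$, then $x_\sigma$ has positive fitness and is not covered, so $F(y)\ge F(x_\sigma)\ge h$. Finally, if $x=P$ then $a\ge1$, and (7) also gives $F(y)\ge q/16$. $\square$

**Theorem 1: running time with $\lambda=1$.** *Algorithm 2 with $B_0=\epsilon^{-2}$ and* Search$(B)=$ Climb$(P,\epsilon,B)$ *is $\delta$-safe. If $\mathcal A(f,q,h)$ holds and $q/2\le\epsilon\le q$, then for every $g\in[0,\bar h/2]$,*
$$\mathbb ET_g\le C\,\Phi(g).$$
*The algorithm does not use $f$, $h$ or $g$.*

**Proof:** Apply Lemma 2 with $B^*$ a large constant multiple of $\Phi(g)$. Condition (i) follows from Lemma 3, (5) and $3G/2\le\bar h$. Since $r\le\log_2(q^2B_r)$, the ratio $(\log r)/(q^2B_r)$ is as small as we wish once $q^2B_r$ exceeds a constant. With (5), this gives (6). Finally, $B_0\le4\Phi(g)$. $\square$

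**Remark:** For $q(1+(fL)^{1/3})\le g\le\bar h/2$, we have $\Phi(g)=\Theta(g/(fq^3))$. The validated fitness gain per evaluation is then at least of order $fq^3$. It does not deteriorate with $\delta$ or with the number of generations.

### 3.2 Arbitrary populations

In this subsection $f\le1/4$, $q\le1/8$ and $h+q\le1/2$. The *walk landscape* has the integers as programs, with $P=0$. A mutation adds $1$ with probability $f$ and subtracts $1$ otherwise. The fitness of $s$ is $\min(qs_+,h+q)$, where $s_+=\max(s,0)$, and evaluations take the values $\pm1$. This landscape satisfies $\mathcal A(f,q,h)$.

We represent a run on an infinite rooted tree, in which the $i$-th child of a node is its $i$-th mutation. Each node $v$ other than the root has an independent hidden label $\xi_v=\pm1$, equal to $+1$ with probability $f$. The program $S(x)$ at node $x$ is the sum of the labels on the path to $x$. Put $\rho=f/(1-f)\le1/3$.

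The Kullback–Leibler divergence between two $\pm1$ variables with means $\mu,\nu\in[0,1/2]$ is at most their $\chi^2$ divergence, so
$$\mathrm{KL}\le\frac{(\mu-\nu)^2}{1-\nu^2}\le2(\mu-\nu)^2.\tag{8}$$
By the chain rule, the divergence between two laws of a run is the expected sum, under the first law, of the divergences of its evaluations. We also use two standard inequalities, for laws $Q,Q'$ and an event $E$:
$$\|\sqrt Q-\sqrt{Q'}\|_2^2\le\mathrm{KL}(Q\|Q'),\qquad Q(E)\log\frac1{Q'(E)}-\log2\le\mathrm{KL}(Q\|Q').\tag{9}$$

**Lemma 4: a speed limit for all populations.** *If an algorithm makes at most $T$ evaluations on the walk landscape and then names a node $\hat x$, then*
$$\mathbb EF(\hat x)\le8fq\,(128q^2T+1).$$

**Proof:** By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $n=\lfloor1/(64q^2)\rfloor\ge1/(128q^2)$. Append $n$ evaluations of $\hat x$ to the run, which now has at most $T'=T+n$ evaluations. There are finitely many possible histories, so only finitely many nodes can ever be evaluated.

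Call a non-root node $v$ *fresh at time $t$* if the $t$-th evaluation is one of the first $n$ made in the subtree of $v$ (including $v$ itself). Let $M_v\le n$ be the number of times at which $v$ is fresh.

*Step 1: changing one label.* Fix all labels except $\xi_v$. Let $Q_\pm$ be the law, when $\xi_v=\pm1$, of the history stopped at the $n$-th evaluation in the subtree of $v$ or at the end of the run. Write $\mathbb E_\pm$ for the corresponding expectations.

Changing $\xi_v$ changes fitness values by at most $2q$, and only in this subtree. By (8), $\mathrm{KL}(Q_-\|Q_+)\le8q^2\mathbb E_-M_v$. The triangle inequality in $\ell^2$, the bound $M_v\le n$ and (9) give
$$\sqrt{\mathbb E_+M_v}\le\sqrt{\mathbb E_-M_v}+\sqrt n\,\|\sqrt{Q_+}-\sqrt{Q_-}\|_2\le\big(1+\sqrt{8nq^2}\big)\sqrt{\mathbb E_-M_v}.$$
Since $8nq^2\le1/8$, we obtain $\mathbb E_+M_v\le2\mathbb E_-M_v$.

Define the *deficit* of a node $x$ as the maximum of $S$ on the path from the root to $x$, minus $S(x)$. Let $d(v)$ be the deficit of the parent of $v$. It does not depend on $\xi_v$. For $d\ge0$, set
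$$U_d=\mathbb E\sum_vM_v\mathbf 1\{d(v)=d,\ \xi_v=+1\},\qquad W_d=\mathbb E\sum_vM_v\mathbf 1\{d(v)=d,\ \xi_v=-1\}.$$
Averaging over the other labels and summing over $v$ yields
$$U_d\le2\rho W_d.\tag{10}$$

*Step 2: counting crossings.* If $v$ is fresh at time $t$, so is every node between $v$ and the node evaluated at time $t$. The fresh nodes at time $t$ therefore form a segment of a path.

Along a path, the nodes counted in $W_d$ are the steps where the deficit goes from $d$ to $d+1$. Those counted in $U_{d+1}$ are the steps where it goes from $d+1$ to $d$. These two kinds of step alternate, so on a segment the first kind outnumbers the second by at most one. Summing over $t$ and using (10),
$$W_d\le T'+U_{d+1}\le T'+\tfrac23W_{d+1}.$$
As $W_d=0$ for large $d$, backward induction gives $W_0\le3T'$. Hence $U_0\le6\rho T'\le8fT'$.

*Step 3: the output.* The path to $\hat x$ contains at least $S(\hat x)_+$ nodes at which $S$ sets a new maximum. Each has $d(v)=0$ and $\xi_v=+1$, and has $M_v=n$ because of the appended evaluations. Thus $n\,\mathbb ES(\hat x)_+\le U_0\le8f(T+n)$. The lemma follows from $F(\hat x)\le qS(\hat x)_+$. $\square$

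**Theorem 2: no population does better.** *Let $f\le1/4$, $q\le1/8$, $h+q\le1/2$, $g\in[0,\bar h/2]$ and $0<\beta\le1/4$. If a $\delta$-safe algorithm has $\Pr(T_g\le T)\ge1-\beta$ on the walk landscape, then*
$$T\ge c\left(\Phi(g)+\frac{\log(1/\beta)}{fq^2}\right).$$
*Consequently every $\delta$-safe algorithm has $\mathbb ET_g\ge c\,\Phi(g)$ on this landscape, even if it knows all the parameters.*

**Proof:** We may take $T$ to be an integer. We compare the joint law of the labels and of the run up to time $T$ with its law under two other fitness functions. Mutations are unchanged and evaluations remain $\pm1$-valued.

First take the fitness identically $0$. The evaluated nodes are then independent of the labels. For a fixed node $x$, $\mathbb E\rho^{-S(x)}=1$, so $\Pr(S(x)\ge i)\le\rho^i$ and
$$\mathbb ES(x)_+^2\le\sum_{i\ge1}(2i-1)\rho^i\le3\rho\le4f.$$
By (8), $\mathrm{KL}(\text{flat}\,\|\,\text{walk})\le8fq^2T$. The event that nothing is released by time $T$ has probability at least $3/4$ on the flat landscape, by safety, and at most $\beta$ on the walk landscape. By (9),
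$$T\ge\frac{\log(1/\beta)}{32fq^2}.\tag{11}$$
In particular $8q^2T\ge1$.

Let $\hat x$ be the current release at time $T$ on the walk landscape. Lemma 4 now gives $\mathbb EF(\hat x)\le1088fq^3T$. With
$$\Gamma=\min(h+q,\ 9000fq^3T),$$
we get $\Pr(F(\hat x)>\Gamma)\le1/8$. On the other hand, $\Pr(F(\hat x)>g)\ge1-\beta-\delta\ge1/2$. Hence $\Gamma>g$, and $T\ge cg/(fq^3)$.

Next take the fitness $F'=F\,\mathbf 1\{F>\Gamma\}$. Let $E$ be the event that a release has occurred by time $T$ and $F(\hat x)\le\Gamma$. It has probability at least $5/8$ under $F$. Under $F'$ it implies the release of a program of fitness $0$, so its probability is at most $\delta$. Since $|F-F'|\le\Gamma$, (8) and (9) give
$$2\Gamma^2T\ge\tfrac58L-\log2\ge L/8.$$
The two upper bounds on $\Gamma$ give $T\ge cL/(h+q)^2$ and $T^3\ge cL/(f^2q^6)$. The latter is $T\ge c(fL)^{1/3}/(fq^2)$. Together with (11), this accounts for every term.

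For the expectation, take $\beta=1/4$ and $T=4\mathbb ET_g$, and use Markov's inequality. $\square$

**Remark:** The fitness of a child of $P$ in the walk landscape does not depend on $h$. A safe algorithm that only mutates $P$ before its first release is therefore subject to the bound for $h=0$, which is of order (2). This covers the algorithm of [7] for every $\lambda$. For example, if $f=h=1/4$ and $L=1/q$, such algorithms need $\Omega(q^{-3})$ evaluations on average, whereas the optimum is $\Theta(q^{-7/3})$.

### 3.3 Deadlines

In [7] the running time is phrased as a deadline met with probability $1-2\delta$, although the proof of (1) bounds the number of generations by a multiple of its mean. We separate the risk $\delta$ of a regression from the risk $\beta$ of being late.

**Theorem 3: running time with high probability.** *Assume $\mathcal A(f,q,h)$, $g\in[0,\bar h/2]$ and $0<\beta\le1/4$. Assume also one of the following:*

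- *(a) $h\ge q\log(1/\beta)$;*
- *(b) $h=0$, and no mutation of $P$ has fitness in $(0,q)$, as in [7].*

*Then a $\delta$-safe algorithm that knows the parameters achieves, with probability at least $1-\beta$,*
$$T_g\le C\left(\Phi(g)+\frac{\log(1/\beta)}{fq^2}\right).$$

**Proof:** (a) Start from $x=P$ and repeat the following round. Let $y=$ Race$(x,q)$, or $y=x$ if the race has not halted after $\lceil400C_1/(fq^2)\rceil$ evaluations. Average $\lceil1024/q^2\rceil$ comparisons of $y$ with $P$. The next parent $x'$ is $P$ if the average is below $q/8$ (a *reset*), and $y$ otherwise.

Put $Z(x)=e^{-32F(x)/q}$. Let $V(x)=Z(x)$ if $x=P$ or $F(x)>0$, and $V(x)=4$ otherwise. By (4) with $s=-32/q$, a reset has probability at most $e^5Z(y)$. Hence $\mathbb E[V(x')\mid y]\le150Z(y)$ when $F(y)>0$. The same bound is trivial when $F(y)\le0$. There are three cases for $x$.

- If $x$ is covered, Lemma 1 gives $\mathbb EV(x')\le150(2e^{-8}+\frac1{400})V(x)\le V(x)/2$.
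- If $x\ne P$ and $F(x)\le0$, note that any $y$ with $F(y)\le0$ escapes the reset with probability at most $e^{-4}$. So $\mathbb EV(x')\le1+4e^{-4}\le V(x)/2$.
- If $F(x)\ge h$, Lemma 1(a) gives $\mathbb EV(x')\le151e^{-32h/q}$.

After $t$ rounds, $\mathbb EV(x)\le2^{-t}+302e^{-32h/q}$. Here $G\le h/2$, so Markov's inequality gives
$$\Pr(F(x)<3G/2)\le e^{48G/q}2^{-t}+302\beta^8.$$
This is at most $\beta/2$ for $t=\lceil C(G/q+\log(1/\beta))\rceil$.

Finally, average $\lceil16(L+\log(2/\beta))/G^2\rceil$ comparisons of $x$ with $P$, and release $x$ if the average exceeds $G$. By (4), this test is $\delta$-safe and misses a program of fitness at least $3G/2$ with probability at most $\beta/2$. The time bound follows from (5) and $G\ge q/32$.

(b) This is the classical sequential search (compare [2, 12]), included for completeness. Put $N=\lceil2\log(3/\beta)/f\rceil$ and $\ell=\lceil N+L\rceil$. Test mutations of $P$ one at a time, in batches of $\lceil128/q^2\rceil$ comparisons. Each candidate has a counter, initially $0$, which moves up by one if a batch average exceeds $q/2$ and down by one otherwise. Discard the candidate at $-1$. Release it and stop at $\ell$. In any case stop after $4\ell$ batches.

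A batch errs, by moving a bad candidate up or a good one down, with probability at most $e^{-8}$. By gambler's ruin, on any landscape a non-improving candidate is released with probability at most $4\ell e^{-7\ell}\le\min(\delta,\beta/3)$.

A good candidate is never discarded with probability at least $1/2$, so with probability at least $1-\beta/3$ at most $N$ candidates are tried. A discarded candidate with $k$ errors has used at most $2k+1$ batches, and an undecided one fewer than $2k+\ell$. Using all $4\ell$ batches without a release then requires at least $\ell$ errors. This has probability at most $2^{4\ell}e^{-8\ell}\le\beta/3$. The total time is at most $C\ell/q^2$. $\square$

**Remark:** Theorem 2 shows that the bound is tight in its parameter range. For $\beta=\delta$ it is of order $(g/q+L)/(fq^2)$, and the cube root is hidden by the cost of punctuality. In case (a), a gain of order $qL$ then has the same cost, up to a constant, as a single improvement. Some restriction such as (a) or (b) is needed: when $h=0$ and intermediate fitness values are allowed, the required budget can be superlinear in $\log(1/\beta)$ [4].

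### 3.4 No prior knowledge

When $q$ is unknown, we let the possible thresholds compete for the budget according to the progress they deliver.

> **Search**$(B)$, for $B=2^J$. Let $b=\lfloor B/(9J)\rfloor$, and return $P$ if $b=0$. Let $w=2\sqrt{\log(600J)/b}$ and $x=P$.
>
> A *block at scale $j$ from $s$* computes $y=$ Climb$(s,2^{-j},b)$ and the average $A$ of $b$ comparisons of $y$ with $x$. Its *credit* is $(A-w)_+$. If the credit is positive, it sets $x\leftarrow y$.
> 1. For $j=1,\dots,J$, run a block at scale $j$ from $P$.
> 2. Run $2J$ blocks, each from the current $x$. First use each scale once. Then always use a scale whose average credit in this second phase is largest.
> 3. Return $x$.

**Algorithm 3:** Parameter-free search. Its $3J$ blocks use at most $B$ evaluations.

**Theorem 4: an additive price for ignorance.** *Algorithm 2 with $B_0=1$ and the search of Algorithm 3 is $\delta$-safe and has $\delta$ as its only parameter. Under $\mathcal A(f,q,h)$, for every $g\in[0,\bar h/2]$,*
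$$\mathbb ET_g\le C\big(\Phi(g)+R\big),\qquad\text{where }R=\frac{(1/f+\log\log H)\log H}{q^2}\text{ and }H=\frac{16}{fq^2}.$$

**Proof:** Let $B$ be at least a large constant multiple of $R$. Then $J\ge12$, some scale $j^*\le J$ has $q/2\le2^{-j^*}\le q$, and $b$ exceeds any prescribed constant multiple of $(1/f+\log J)/q^2$. We may thus assume that Lemma 3 applies to the blocks at scale $j^*$, and that
$$\gamma:=\kappa fq^3b\ge q,\qquad2w\le q/128.$$
We claim that with probability at least $3/4$ the output satisfies
$$F(x)\ge\min\big(\kappa fq^3B/72,\ 3\bar h/4\big).\tag{12}$$

By (4), with probability at least $0.99$ all $3J$ averages are within $w$ of their means. On this *accuracy event*, each block increases $F(x)$ by at least its credit, and its credit is at least $F(y)-F(x)-2w$. Moreover, at all times $x=P$ or $F(x)>0$.

Suppose first that $h\le q/16$. With probability at least $0.9$, the first-phase block at scale $j^*$ has $F(y)\ge\bar h=q/16$. On the accuracy event we then have $F(x)\ge\bar h-2w\ge3\bar h/4$ from this block on. This proves (12).

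Suppose now that $h>q/16$, so that $\bar h=h$. Call a second-phase block at scale $j^*$ a *failure* if it starts from $P$ or from a program of positive fitness, and $F(y)<\min(F(x)+\gamma,h)$. By Lemma 3, each such block fails with conditional probability at most $0.1$. By gambler's ruin, with probability at least $8/9$ the failures never outnumber the other second-phase blocks at this scale.

Assume this event and the accuracy event, and assume that the final fitness is below $3h/4$. Put $\gamma'=\min(\gamma,h/4)\ge q/64$. Each second-phase block at scale $j^*$ that does not fail has credit at least $\gamma'-2w\ge\gamma'/2$. The average credit of $j^*$ therefore stays at least $\gamma'/4$.

A scale used $n_j\ge2$ times in the second phase had the largest average just before its last use. Its total credit is thus at least $(n_j-1)\gamma'/4$. Since $\sum_j(n_j-1)=J$, the final fitness is at least $J\gamma'/4$. As $J\ge12$, the case $\gamma'=h/4$ would contradict $F(x)<3h/4$. Hence $F(x)\ge J\gamma/4\ge\kappa fq^3B/72$, which proves (12).

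Now apply Lemma 2 with $B^*$ a large multiple of $\Phi(g)+R$. Condition (i) follows from (12), (5) and $G\le\bar h/2$. Since $J=r$, inequality (6) follows from (5) and the lower bound on $b$. $\square$

**Remark:** If $g/q+(fL)^{1/3}\ge\log H\log\log H$, then $R=O(\Phi(g))$. In this regime, not knowing $f$, $q$ and $h$ costs only a constant factor. We do not claim that $R$ is optimal outside it.

## 4 Conclusion

Under $\mathcal A(f,q,h)$, with $f\le1/4$, $q\le1/8$, $h+q\le1/2$ and $g\le\bar h/2$, the best worst-case expected time of a safe black-box algorithm is $\Theta(\Phi(g))$.

- **Choosing the population size.** In this worst-case sense, $\lambda=1$ is optimal up to a constant among all mutation-only algorithms, including non-elitist ones.
- **Choosing when to validate.** If $fL\ge1$ and $h$ permits, it is optimal to accumulate a gain of order $q(fL)^{1/3}$ before validating the first release.
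- **Working without prior knowledge.** A single algorithm attains the same bound up to the additive term $R$, which depends on neither $\delta$ nor the target.

We have not optimized the constants, which are large, and we report no experiments. Crossover and variance-dependent bounds are not covered by our analysis.

## References

1. Y. Akimoto, S. Astete-Morales, and O. Teytaud. Analysis of runtime of optimization algorithms for noisy functions over discrete codomains. *Theoretical Computer Science*, 605:42–50, 2015.
2. K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. In *COLT*, 2014.
3. E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, 2002.
4. X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
5. R. Greiner. PALO: a probabilistic hill-climbing algorithm. *Artificial Intelligence*, 84:177–208, 1996.
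6. O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. In *FOCS*, 2016.
7. J.-B. Hoock and O. Teytaud. Progress rate in noisy genetic programming for choosing $\lambda$. In *Artificial Evolution*, 2011. HAL inria-00622150.
8. K. Jamieson, D. Haas, and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.
9. E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.
10. J. Lengler and R. R. Ravi. Runtime analysis of the $(\mu+1)$-ES in a homogenous progress model. arXiv:2606.13323, 2026.
11. L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research*, 18, 2018.
12. M. L. Malloy, G. Tang, and R. D. Nowak. The sample complexity of search over multiple populations. arXiv:1209.1380, 2012.
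13. R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19, 2009.
14. Z. Shawn. PACE: anytime-valid acceptance tests for self-evolving agents. arXiv:2606.08106, 2026.
15. X. Sun, Y. Zeng, Z. She, and X. Wang. Which self-improvements should we trust? Reliable self-improvement when agents reuse their benchmarks. arXiv:2609.33180, 2026.
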